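# Learning ambiguous Lambek grammars from proof frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonato and Retoré proved that Lambek grammars with product and with one category per word are learnable from proof frames. They noted that the result extends to any bound on the number of categories that is fixed in advance.

What can be learnt when no such bound is given? We show that a word may have arbitrarily many categories, provided that their formula trees differ. These grammars are learnt from proof frames in polynomial time, with a characteristic sample of linearly many frames. With two unrestricted categories per word, exponentially many frames become necessary.

We then show that the minimal grammars, whose ambiguity cannot be reduced without losing a structure, are learnable from every decidable family of proof frames. For functor-argument structures, this proves a conjecture of Kanazawa.

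## 1 Presentation

A model of lexicon acquisition has to cope with two facts:

1. Words are ambiguous, and the learner is not told how many categories a word may have.
2. The learner has limited time and sees few examples.

The theory of learning categorial grammars began with the unification algorithms of Buszkowski and Penn [5]. For basic categorial grammars, Kanazawa [13] proved that several classes are learnable from functor-argument structures, in the sense of Gold [12]. These are the *rigid* grammars (one category per word), the *$k$-valued* grammars (at most $k$), and the *least-valued* and *least-cardinality* grammars. He also proved that the *optimal* grammars, in which no two categories of a word unify, are not learnable.

The *minimal* grammars lie between the least-cardinality and the optimal ones. Kanazawa conjectured that they are learnable (see also [7]), and we know of no earlier solution. Marciniec [15] found another learnable class of optimal grammars. Costa Florêncio and Fernau [7, 8] showed that choosing a consistent grammar is NP-hard in most of Kanazawa's classes. Besombes and Marion [3] gave a polynomial algorithm for a different class of ambiguous basic grammars, the *discrete* ones.

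Less is known for the Lambek calculus. Even rigid grammars cannot be learnt from strings [11]. Bonato and Retoré [4] learn rigid grammars with product from *proof frames*, that is, proof nets whose formula names are erased. They observe that Kanazawa's method extends this to each fixed $k$, at an intractable cost. Recent general results obtain identification by designing new annotations for the examples [6]. We keep the examples of [4] and strengthen its theorem in two ways.

First, call a grammar *shape-rigid* if no word has two categories that differ only in their atoms. This class contains all rigid, minimal and optimal grammars. We learn it from proof frames in polynomial time, and a target with $N$ atom occurrences has a characteristic sample of at most $N$ frames (Theorem 1).

Second, suppose that only the frames in some decidable family are observed. For every such family and every $k$, the minimal grammars and the $k$-valued grammars together form a learnable class (Theorem 3).

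- **Sections 2 and 3** recall the learning model and proof frames.
- **Section 4** defines the classes. It shows that every Lambek grammar has a shape-rigid copy with the same parses.
- **Sections 5 and 6** give the polynomial algorithm and prove its convergence. They also show that no learner of 2-valued grammars has small characteristic samples.
- **Section 7** bounds the ambiguity of a minimal grammar by a quantity visible in its frames, and deduces Kanazawa's conjecture.
- **The conclusion** discusses the limits of these results.

## 2 Exact learning and characteristic samples: a reminder

Suppose that each grammar $G$ generates a set $L(G)$ of structures. Only targets with $L(G)\neq\emptyset$ are considered.

**Definition 1 (Gold [12]).** A partial function $\phi$ from finite sequences of structures to a class $\mathcal G$ *learns* $\mathcal G$ if, for every $G\in\mathcal G$ and every enumeration $e_1,e_2,\ldots$ of $L(G)$, the grammars $\phi(e_1,\ldots,e_t)$ are eventually equal to one grammar $H$ with $L(H)=L(G)$. Enumerations may contain repetitions. The class is *learnable* if some computable $\phi$ learns it.

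A learner is *consistent* if its output generates its input. It is *set-driven* if its output depends only on the set of examples.

Gold showed that no function learns a class whose languages include an infinite strictly increasing sequence together with its union. To measure how much data a learner needs, we use the following notion [9].

**Definition 2.** A finite nonempty set $C\subseteq L(G)$ is a *characteristic sample* of $G$ for $\phi$ if $\phi$ outputs a grammar for $L(G)$ on every finite sequence from $L(G)$ that includes $C$.

Such a sample is a tell-tale set in the sense of Angluin [1]:

**Proposition 1.** If $\phi$ learns $\mathcal G$ and $C$ is a characteristic sample of $G$ for $\phi$, then no $H\in\mathcal G$ satisfies $C\subseteq L(H)\subsetneq L(G)$.

*Proof.* On an enumeration of $L(H)$, the learner would output only grammars for $L(G)$ once all of $C$ had appeared. ∎

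## 3 Lambek grammars and their proof frames

### 3.1 Categories, shapes and grammars

The *atoms* are a constant $s$ and infinitely many variables. *Categories* are built from atoms with $\backslash$, $/$ and $\otimes$. The *size* of a category is its number of atom occurrences. Substitutions replace variables by categories and fix $s$. Derivability refers to the Lambek calculus with product and without empty antecedents. It is decidable and preserved by substitution [14].

A *grammar* $G$ over a finite vocabulary $\Sigma$ is a finite set of assignments $w:A$. We write:

- $\|G\|$ for the sum of the sizes of the categories in its assignments;
- $v(G)\in\mathbb N^\Sigma$ for the vector counting the categories of each word.

Vectors are compared componentwise. The grammar is *$k$-valued* if $\max v(G)\le k$.

A *shape* is a formula tree with unlabelled leaves, written $\bullet$. If $T$ has $m$ leaves, then $T[A_1,\ldots,A_m]$ is the category obtained by filling them with $A_1,\ldots,A_m$. *The* shape of a category is obtained by erasing its atoms. Thus $(x\backslash s)/y$ has shape $(\bullet\backslash\bullet)/\bullet$, although it can also be obtained by filling $\bullet/\bullet$ or $\bullet$.

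### 3.2 Proof nets and proof frames

We use the following standard facts about cut-free proof nets ([16, Chapter 6], summarised in [4, Section 4]).

A sequent is translated into a cyclic sequence of polarised formula trees, its *conclusions*, built with $\otimes$ and $\wp$. A positive occurrence of $A\otimes B$ becomes $A^+\otimes B^+$, and a negative one becomes $B^-\mathbin{\wp}A^-$. Place the leaves in order on a circle, and match them by *axioms*, which are chords joining dual leaves. The result is a proof net exactly when:

- it has one output conclusion;
- no two axioms cross;
- every cycle contains both branches of some $\wp$ link;
- no subnet has a single conclusion.

A sequent is derivable exactly when it has a proof net with atomic axioms. Every proof net can be built from axioms by adding $\wp$ links between consecutive conclusions of one net and $\otimes$ links between conclusions of two nets.

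It is convenient to describe frames directly in terms of Lambek categories.

**Definition 3.** A *frame* $f$ consists of a sentence $w_1\cdots w_p$, shapes $T_1,\ldots,T_p$, and a partition of its ports into pairs called *links*. The *ports* are the leaves of the $T_i$ and one further port, the *goal*.

A *labelling* $\lambda$ gives a category to each link, and gives $s$ to the link of the goal. It is *atomic* if all its values are atoms. We write $T_i[\lambda]$ for the category obtained by filling each leaf of $T_i$ with the label of its link.

The frame is a *proof frame* if $T_1[\lambda],\ldots,T_p[\lambda]\vdash s$ is derivable when $\lambda$ gives distinct variables to all links other than that of the goal.

A grammar $G$ *generates* the proof frame $f$ if some labelling $\lambda$ has $w_i:T_i[\lambda]$ in $G$ for all $i$. The set of proof frames generated by $G$ is $\mathsf{sPF}(G)$.

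Each atom of the sequent in this definition occurs exactly twice, so the axioms of its atomic proof net are the links of $f$. These are therefore the $s$ proof frames of [4], and $\mathsf{sPF}(G)$ has the same meaning as there. In particular a link may carry a compound category, so **$T_i$ need not be the shape of the category used for $w_i$.**

Composing a labelling with a substitution gives the following fact from [4].

**Proposition 2.** If $\sigma(H)\subseteq G$ for some substitution $\sigma$, then $\mathsf{sPF}(H)\subseteq\mathsf{sPF}(G)$.

To form an *expansion* of a proof frame, choose a connective $*$ and a link other than that of the goal. Replace both ends of the link by $\bullet*\bullet$, then link the two left leaves and link the two right leaves. The result has the same sentence and one more link. It is a proof frame, because its sequent arises by a substitution $x\mapsto y*z$.

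**Proposition 3.** Let $f$ be a proof frame.

1. If $G$ generates an expansion of $f$, then $G$ generates $f$.
2. If $G$ generates $f$ by a non-atomic labelling, then $G$ generates an expansion of $f$.

*Proof.* Giving $A$ and $B$ to the two new links produces the same lexical categories as giving $A*B$ to the old link. ∎

**Proposition 4.** Given a grammar $G$ and a proof frame $f$, one can decide in polynomial time whether $f\in\mathsf{sPF}(G)$.

*Proof.* A category of $w_i$ that is a filling of $T_i$ determines the labels at the leaves of $T_i$. Let $D_i$ be the set of such categories that respect the links internal to position $i$, and the link of the goal if it ends there.

For $i<j$, let $E_{ij}\subseteq D_i\times D_j$ contain the pairs that agree on every link between positions $i$ and $j$. Let $R_{ij}$ contain the pairs that extend to a choice in $D_i\times\cdots\times D_j$ respecting every link within $[i,j]$. We must decide whether $R_{1p}\neq\emptyset$, or whether $D_1\ne\emptyset$ if $p=1$.

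Clearly $R_{i,i+1}=E_{i,i+1}$. For $j>i+1$, let $m$ be the largest position strictly between $i$ and $j$ that is linked to $i$. If there is none, put $m=i+1$.

Consider a link between positions $a$ and $b$ with $i\le a<m<b\le j$. If $a>i$, then $m>i+1$, so $m$ is linked to $i$, and the two links cross. Hence $a=i$, and then $b=j$ by the choice of $m$. Therefore
$$R_{ij}=\{(A,B)\in E_{ij} : (A,C)\in R_{im}\text{ and }(C,B)\in R_{mj}\text{ for some }C\}.$$
This recursion computes $R_{1p}$ from fewer than $2p$ relations, each containing at most $\|G\|^2$ pairs. ∎

### 3.3 Families of frames

A learner may be shown frames of a certain kind only. For a decidable set $\mathcal F$ of proof frames, put
$$L_{\mathcal F}(G)=\mathsf{sPF}(G)\cap\mathcal F.$$

The main example comes from basic categorial grammars, which use product-free categories and only the two elimination rules. A *functor-argument (FA) structure* is a binary tree with words at its leaves, whose internal nodes indicate which child is the functor. Each word occurrence heads a maximal subtree, in which it is applied successively to some number $q\ge0$ of arguments.

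Give that occurrence the shape with one result leaf and $q$ argument leaves, in the corresponding order and directions. Link each argument leaf to the result leaf of the head of that argument. Link the result leaf of the head of the whole tree to the goal.

The tree can be recovered from this frame by following links from the goal. The labellings of the frame are exactly the derivations of $s$ by elimination rules that have this tree as their structure. In particular, the frame is a proof frame.

We thus identify FA structures with a family $\mathrm{FA}$ of proof frames. It is decidable, since a sentence has finitely many FA structures. For product-free $G$, the set $L_{\mathrm{FA}}(G)$ is the structure language studied in [5, 13].

## 4 Classes of ambiguous grammars

**Definition 4.** A grammar is *shape-rigid* if distinct categories of a word always have distinct shapes. It is *optimal* if distinct categories of a word are never unifiable.

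Given $\mathcal F$, a grammar $G$ is *minimal* if no $H$ satisfies $L_{\mathcal F}(G)\subseteq L_{\mathcal F}(H)$, $v(H)\le v(G)$ and $v(H)\ne v(G)$. Replacing this comparison of vectors by $\max v(H)<\max v(G)$ defines the *least-valued* grammars. Replacing it by $\sum v(H)<\sum v(G)$ defines the *least-cardinality* grammars.

The last four notions are those of [5, 13], transferred to frames. Shape-rigidity resembles a condition of Dudau-Sofronie, Tellier and Tommasi [10], who require a word and its semantic type to determine its category. Their learner, for basic grammars, receives these types with the examples.

For every $\mathcal F$ we have
$$\text{least-cardinality}\ \Longrightarrow\ \text{minimal}\ \Longrightarrow\ \text{optimal}\ \Longrightarrow\ \text{shape-rigid}.$$
The first implication is immediate. For the second, unifying two categories of a word lowers $v(G)$ and loses no frame, by Proposition 2. For the third, sending every variable to $s$ unifies any two categories of the same shape. Rigid grammars are of course optimal.

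No bound on ambiguity covers these classes. Consider the grammar that gives $x$ to a word $a$, and gives $s,\ s/x,\ (s/x)/x,\ldots$, with up to $k$ arguments, to a word $b$. Any grammar generating its FA structures gives $b$ at least $k+1$ categories. So this grammar is minimal whenever $\mathrm{FA}\subseteq\mathcal F$, and no $k$-valued grammar generates its frames.

Shape-rigidity places no restriction on the analyses that a grammar can express. A *parse* of $G$ is a proof frame together with an atomic labelling by which $G$ generates it.

**Proposition 5.** For every grammar $G$ there is a substitution $\sigma$ such that $\sigma(G)$ is shape-rigid and $\|\sigma(G)\|\le2\|G\|^3$. Applying $\sigma$ and expanding the compound links is a bijection from the parses of $G$ to those of $\sigma(G)$.

*Proof.* Let $x_1,\ldots,x_m$ be the variables of $G$, and let $N$ be the largest size of its categories. Put $\nu_i=(m+i)N$. Let $\sigma(x_i)$ be a product of fresh variables $x_{i,1},\ldots,x_{i,\nu_i}$, which we call a *block*. Since $\nu_i\le 2mN$, the size bound holds.

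Let $B$ be a category of size at most $N$ over $s,x_1,\ldots,x_m$. The size of $\sigma(B)$ is:

- at most $N$, if $B$ has no variable;
- in $[\nu_j,\nu_j+N-1]$, if $B$ has just one variable occurrence, of $x_j$;
- greater than $2mN$, otherwise.

So this size is $\nu_i$ only for $B=x_i$, and it is $1$ only for $B=s$. Suppose that $A$ and $B$ are two such categories whose images have the same shape. If one of them is an atom, we have just seen that $A=B$. Otherwise they have the same main connective, and induction gives $A=B$. Hence $\sigma(G)$ is shape-rigid, and the map on parses is injective.

For surjectivity we use a property of planar nets that is part of Pentus's criterion [18]. Each arc between consecutive leaves on the circle either separates conclusions or belongs to the connective between these leaves. Call an arc *open* unless it belongs to a $\otimes$ link. Then *every region cut out by the axioms has exactly one open arc*.

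Indeed, this holds for a single axiom. A new $\wp$ link leaves an open arc open. A new $\otimes$ link merges two regions and replaces their two open arcs by one open arc and one $\otimes$ arc.

Now take a parse of $\sigma(G)$, and the arc from $x_{i,j}$ to $x_{i,j+1}$ in a positive block. Follow the boundary of its region. An axiom leads to some $x_{i,j+1}^\perp$, a $\wp$ arc leads to the adjacent $x_{i,j}^\perp$, an axiom leads to some $x_{i,j}$, and so on. The arcs alternate between $\otimes$ and $\wp$, so there are only two of them.

Thus adjacent leaves of a positive block are linked to the same negative block, and whole blocks are linked to whole blocks. Contract each such pair to one axiom on $x_i$. A crossing, a forbidden cycle or a subnet with one conclusion in the contracted structure would give one in the original net. We therefore obtain a parse of $G$ whose image is the given parse. ∎

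This recoding changes the frames. It shows that the class is expressive, but it does not make arbitrary grammars learnable from their own frames.

## 5 A polynomial algorithm for shape-rigid grammars

The RG algorithm of [4, 5] unifies the categories of all occurrences of a word. We merge only the occurrences that display the same shape.

**Definition 5.** In a frame, the $j$-th leaf of $T_i$ has the *slot* $(w_i,T_i,j)$. The goal has a slot of its own, common to all frames.

For a finite set $S$ of proof frames, let $\sim_S$ be the least equivalence relation on their slots that relates the slots of any two linked ports. Name the class of the goal $s$, and name the other classes by distinct variables. For each pair $(w,T)$ occurring in $S$, the grammar $U(S)$ gives $w$ the category obtained by filling each leaf $j$ of $T$ with the name of the class of $(w,T,j)$.

The grammar $U(S)$ is shape-rigid and generates $S$. If $S\subseteq S'$, each class of $\sim_S$ lies in a class of $\sim_{S'}$. This defines a substitution sending $U(S)$ into $U(S')$, so
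$$S\subseteq S'\quad\Longrightarrow\quad\mathsf{sPF}(U(S))\subseteq\mathsf{sPF}(U(S')).\tag{1}$$

One cannot simply apply $U$ to all the data. A compound link hides part of a category, so two different categories may display the same shape. The learner is not told which links are compound. We overcome this by reading the examples in a suitable order. Ordered passes of this kind are familiar from the inference of automata [17].

Define a total order $\prec$ on frames as follows:

1. Compare their sentences, by length and then lexicographically.
2. For equal sentences, put the frame with **more** links first.
3. Break the remaining ties by comparing the codes of the frames lexicographically.

An expansion of $f$ always precedes $f$.

**Definition 6 (algorithm SG).** Given a finite set $D$ of proof frames, start with $S=\emptyset$. Read the frames $f$ of $D$ in increasing order. If $f\notin\mathsf{sPF}(U(S))$, add $f$ to $S$; otherwise skip it. At the end, output $SG(D)=U(S)$.

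Consider the five frames below, listed in increasing order. A repeated variable marks a link, and $s$ marks the leaf linked to the goal.

| | sentence | categories of its words |
|---|---|---|
| 1 | they work | $x_1,\quad x_1\backslash s$ |
| 2 | they like tea | $x_1,\quad (x_1\backslash s)/x_2,\quad x_2$ |
| 3 | they like work | $x_1,\quad (x_1\backslash s)/x_2,\quad x_2$ |
| 4 | they often work | $x_1,\quad (x_1\backslash s)/(x_2\backslash x_3),\quad x_2\backslash x_3$ |
| 5 | they often work | $x_1,\quad (x_1\backslash s)/x_2,\quad x_2$ |

The algorithm keeps the first four frames and obtains this lexicon:

| word | categories |
|---|---|
| they | $x$ |
| tea | $y$ |
| work | $y$ and $x\backslash s$ |
| like | $(x\backslash s)/y$ |
| often | $(x\backslash s)/(x\backslash s)$ |

This grammar generates frame 5, which is therefore skipped. Keeping frame 5 would confuse the verb *work* with the noun, and the result would accept *they often tea*. The RG algorithm would unify the two categories of *work* and accept *they tea*.

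## 6 Convergence and cost of the algorithm

### 6.1 Convergence

Fix a shape-rigid target $G$. We use the following notions.

- A frame of $\mathsf{sPF}(G)$ is *full* if none of its expansions belongs to $\mathsf{sPF}(G)$.
- The *slots of $G$* are the goal slot and the triples $(w,T,j)$, where $T$ is the shape of a category of $w$ and $j$ is a leaf of $T$. There are $\|G\|+1$ of them.
- Each sentence has finitely many frames in $\mathsf{sPF}(G)$. We can therefore list this set as a finite or infinite sequence $f_1\prec f_2\prec\cdots$.
- The *ideal run* applies the algorithm to this whole list. Thus $S_0=\emptyset$, and $S_t=S_{t-1}\cup\{f_t\}$ if $f_t\notin\mathsf{sPF}(U(S_{t-1}))$. Otherwise $S_t=S_{t-1}$. We put $C_G=\bigcup_tS_t$.

By (1),
$$f_1,\ldots,f_t\in\mathsf{sPF}(U(S_t)).\tag{2}$$

**Proposition 6.** Let $S$ be a finite set of full frames. Then all its slots are slots of $G$, and we have $v(U(S))\le v(G)$ and $\mathsf{sPF}(U(S))\subseteq\mathsf{sPF}(G)$.

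*Proof.* By Proposition 3(2), $G$ generates each frame of $S$ by an atomic labelling. So an occurrence of $(w,T)$ in $S$ uses a category of $w$ whose shape is exactly $T$. By shape-rigidity there is only one such category, say $A_{w,T}$. This proves the first two claims.

Send the slot $(w,T,j)$ to the $j$-th atom of $A_{w,T}$, and send the goal slot to $s$. The slots of linked ports have the same image, so this map is constant on each class of $\sim_S$. It therefore defines a substitution $\sigma$ with $\sigma(U(S))\subseteq G$. Apply Proposition 2. ∎

**Proposition 7.** Every frame of $C_G$ is full.

*Proof.* If $f_t$ is not full, it has an expansion $f_r$ with $r<t$. By (2), $U(S_{t-1})$ generates $f_r$. By Proposition 3(1), it also generates $f_t$, which is therefore skipped. ∎

**Proposition 8.** We have $|C_G|\le\|G\|$ and $\mathsf{sPF}(U(C_G))=\mathsf{sPF}(G)$.

*Proof.* By Propositions 6 and 7, we may regard each $\sim_{S_t}$ as an equivalence relation on the slots of $G$, in which the slots not yet seen are singletons.

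Suppose that every link of a full frame $f_t$ joins ports whose slots are equivalent under $\sim_{S_{t-1}}$. The two slots of a link are distinct: either one is the goal slot, or they belong to leaves of opposite polarities. Hence no slot of $f_t$ is a singleton, and all of them occur in $S_{t-1}$. Labelling each link by the name of its class then shows that $U(S_{t-1})$ generates $f_t$.

Consequently each frame that is kept lowers the number of classes. There are $\|G\|+1$ classes at the start, so at most $\|G\|$ frames are kept. The two inclusions between the languages follow from (1), (2) and Proposition 6. ∎

**Theorem 1.** The algorithm SG learns the shape-rigid Lambek grammars with product from proof frames. It is consistent and set-driven, and it runs in time polynomial in the size of its input. For every target $G$ in this class:

1. $C_G$ is a characteristic sample, and it has at most $\|G\|$ frames.
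2. The limit grammar $H$ satisfies $v(H)\le v(G)$. In particular, $H$ is rigid if $G$ is.
3. If the longest sentence in $C_G$ has $p$ words, then every characteristic sample of $G$, for every learner of this class, contains a sentence with at least $p$ words.

*Proof.* The algorithm is set-driven by definition, and it is consistent by (1). Each $U(S)$ is obtained by computing connected components, and its size is at most the number of ports in $D$. Proposition 4 then gives the time bound.

Let $D$ be finite with $C_G\subseteq D\subseteq\mathsf{sPF}(G)$. We claim that, once SG has read $D\cap\{f_1,\ldots,f_t\}$, its current set is $S_t$. Use induction on $t$. If $f_t\in D$, the algorithm performs the same test as the ideal run. If $f_t\notin D$, then $f_t\notin C_G$, so $S_t=S_{t-1}$.

Thus $SG(D)=U(C_G)$. With Propositions 6–8, this proves convergence and items 1 and 2.

For item 3, let $f_t$ be the last frame kept in the ideal run. It has $p$ words. By (2), the shape-rigid grammar $U(S_{t-1})$ generates every frame of $\mathsf{sPF}(G)$ with fewer than $p$ words. Its language is contained in $\mathsf{sPF}(G)$ and omits $f_t$. By Proposition 1, no set of these shorter frames is a characteristic sample. ∎

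Items 1 and 3 show that the total size of $C_G$ is polynomial in $\|G\|$ and in the size of any characteristic sample of $G$ for any other learner of the class.

The algorithm introduces no connective that is absent from its input. By the correspondence in [4, Section 8], it therefore also learns product-free shape-rigid grammars from normal natural deduction frames.

### 6.2 Two categories of the same shape

Consider sequents with an atomic succedent $\alpha_0$ whose antecedent consists of atoms and quotients $\alpha/\beta$ of atoms. Such a sequent is derivable exactly when it is a *chain*
$$\alpha_0/\alpha_1,\ \alpha_1/\alpha_2,\ \ldots,\ \alpha_{m-1}/\alpha_m,\ \alpha_m\ \vdash\ \alpha_0 .$$
Chains are clearly derivable. Conversely, a cut-free proof that is not an axiom ends with a left rule for $/$, with premises $\Delta\vdash\beta$ and $\Gamma,\alpha,\Gamma'\vdash\alpha_0$. Both are chains by induction. Hence $\Gamma'$ is empty and the conclusion is a chain.

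Applying this to the sequent in Definition 3 shows that, for grammars with such categories, the frame of a sentence depends only on the sentence. It is an FA structure.

Some restriction on the grammars is therefore necessary. Put $x_0=s$. The assignments $a:x_{i-1}/x_i$ for $1\le i\le m$ and $e:x_i$ for $0\le i\le m$ generate the frames of $a^ie$ with $i\le m$. The union of these languages is generated by $\{a:s/s,\ e:s\}$, so Gold's theorem applies.

For efficiency, two categories of the same shape are already too many.

**Theorem 2.** For every $m\geq1$ there is a rigid grammar $G$ over $2m+1$ words, with $\|G\|=4m+1$, that has the following property. For any learner of a class containing the 2-valued grammars over these words, every characteristic sample of $G$ has $2^m$ frames.

*Proof.* Put $x_0=s$. Let $G$ consist of $e:x_m$ and of $a_i:x_{i-1}/x_i$ and $b_i:x_{i-1}/x_i$ for $1\le i\le m$. It generates exactly the $2^m$ frames of the sentences $c=c_1\cdots c_me$ with $c_i\in\{a_i,b_i\}$.

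For each such $c$, define a 2-valued grammar $G_c$ as follows:

- both $a_i$ and $b_i$ receive $y_{i-1}/y_i$;
- $c_i$ also receives $x_{i-1}/x_i$;
- the other word of $\{a_i,b_i\}$ also receives $x_{i-1}/y_i$;
- $e$ receives $y_m$.

A chain must pass from the $x$'s to the $y$'s, and it can do so exactly when its sentence differs from $c$. So $\mathsf{sPF}(G_c)$ is $\mathsf{sPF}(G)$ without the frame of $c$. By Proposition 1, a characteristic sample of $G$ must contain that frame. ∎

## 7 Learning minimal grammars from any family of frames

The algorithm SG relies on seeing full frames. When only the frames of a family $\mathcal F$ are observed, parts of categories may stay hidden for ever. Indeed, optimal grammars are not learnable from FA structures [13]. We now show that minimal grammars remain learnable.

Fix a vocabulary of $n$ words and a decidable family $\mathcal F$, and write $L(G)$ for $L_{\mathcal F}(G)$. The whole section may be read either with product, or with all categories and shapes product-free. We treat the notions of minimality in Definition 4 together.

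**Definition 7.** An *economy relation* is a decidable relation $\lhd$ on $\mathbb N^\Sigma$ such that:

- (E1) if $u\le v$ and $\max u<\max v$, then $u\lhd v$;
- (E2) if $u\lhd v$, then $\max u\le n\max v$.

A grammar $G$ is *$\lhd$-minimal for* a set $X$ if $X\subseteq L(G)$ and no $H$ satisfies both $X\subseteq L(H)$ and $v(H)\lhd v(G)$. It is *$\lhd$-minimal* if it is $\lhd$-minimal for $L(G)$.

The minimal, least-valued and least-cardinality grammars each arise from an economy relation. The premise of (E1) is itself an economy relation, and its class contains all three.

The *valency* of a frame is the largest number of leaves in one of its shapes. The valencies in $L(G)$ are at most $\|G\|$, so a learner eventually sees their maximum. Bounds on arity have been used for learning before, notably by Béchet and Foret [2] for $k$-valued non-associative grammars. The point here is that, for a minimal grammar, the valency also bounds the number of categories.

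### 7.1 Bounding the ambiguity

Let $d\ge1$. In a shape with at most $d$ leaves, every node has depth less than $d$, the root having depth $0$. For a set $P$ of $N$ assignments, let $R_d(P)$ consist of $s$ and of all subformulae occurring at depth less than $d$ in the categories of $P$. Then
$$|R_d(P)|\le2^d(N+1).$$
Put $B(d,N)=\bigl(12\cdot2^d(N+1)\bigr)^d$.

**Proposition 9.** Let $I\subseteq\Sigma$, and suppose that $G$ has $N$ assignments to words of $I$. There is a grammar $H$ that

- agrees with $G$ on $I$,
- gives at most $B(d,N)$ categories to each other word, and
- generates every frame of $\mathsf{sPF}(G)$ of valency at most $d$.

*Proof.* Let $P$ be the set of these $N$ assignments, and let $R=R_d(P)$. The grammar $H$ keeps $P$. To each word outside $I$, it gives all categories $T[A_1,\ldots,A_m]$ with $m\le d$ and $A_1,\ldots,A_m\in R$.

There are at most $4^{m-1}$ binary trees with $m$ leaves, and $3^{m-1}$ choices of connectives for each. So there are at most $12^d$ shapes with at most $d$ leaves. Each word outside $I$ thus receives at most $12^d|R|^d\le B(d,N)$ categories.

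Suppose that $G$ generates a frame of valency at most $d$ by a labelling $\lambda$. Replace every label outside $R$ by $s$. A link touching a word of $I$ already has its label in $R$, so the categories of these words are unchanged. Every other word now has a category that $H$ assigns to it. ∎

**Proposition 10.** If $G$ is $\lhd$-minimal and every frame of $L(G)$ has valency at most $d$, then
$$\max v(G)\le h(d),\qquad\text{where } h(d)=2^{\,n(d+4)d^n}.$$

*Proof.* Sort the entries of $v(G)$ as $v_1\le\cdots\le v_n$. Put $N_j=v_1+\cdots+v_j$ and $N_0=0$. We claim that
$$v_{j+1}\le B(d,N_j)\qquad(0\le j<n).$$

Suppose that this fails at $j$. Apply Proposition 9 with $I$ the first $j$ words, obtaining $H$ with $L(G)\subseteq L(H)$. The words of $I$ keep their categories. Each other word has at most $B(d,N_j)<v_{j+1}$ categories in $H$, and at least $v_{j+1}$ in $G$. Hence $v(H)\le v(G)$.

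Since $N_j\le B(d,N_j)$, we also have $\max v(H)\le B(d,N_j)<\max v(G)$. By (E1), this contradicts the $\lhd$-minimality of $G$, and the claim follows.

With $M_j=N_j+1$, the claim gives
$$M_{j+1}\le M_j+(12\cdot2^dM_j)^d\le(2^{d+4}M_j)^d.$$
As $M_0=1$, we obtain $\log_2M_n\le(d+4)(d+d^2+\cdots+d^n)\le n(d+4)d^n$. ∎

### 7.2 The learning algorithm and its convergence

Put $r=2^d(kn+1)$. Let $\mathcal G(k,d)$ be the set of $k$-valued grammars whose categories have height less than $r$ and use only the atoms $s,x_1,\ldots,x_r$. This set is finite and computable, and it increases with $k$.

**Proposition 11.** For every $k$-valued $G$ there is $H\in\mathcal G(k,d)$ such that $v(H)=v(G)$, $\mathsf{sPF}(H)\subseteq\mathsf{sPF}(G)$, and $H$ generates every frame of $\mathsf{sPF}(G)$ of valency at most $d$.

*Proof.* Let $R=R_d(G)$, so that $|R|\le r$. Choose distinct variables $x_C$, for $C\in R$, among $x_1,\ldots,x_r$. Define $\tau$ on $R$ by
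$$\tau(C)=\begin{cases}s&\text{if }C=s,\\ \tau(A)*\tau(B)&\text{if }C=A*B\text{ with }A,B\in R,\\ x_C&\text{otherwise.}\end{cases}$$
The nodes on a branch of $\tau(C)$ come from members of $R$ of strictly decreasing size. So $\tau(C)$ has height less than $r$.

Let $H$ consist of the assignments $w:\tau(A)$ for $w:A$ in $G$. The substitution $\theta:x_C\mapsto C$ satisfies $\theta(\tau(C))=C$. Hence $\tau$ is injective, so $v(H)=v(G)$. Also $\theta(H)=G$, so $\mathsf{sPF}(H)\subseteq\mathsf{sPF}(G)$.

Finally, suppose that $G$ generates a frame of valency at most $d$ by $\lambda$. The subformulae of $T_i[\lambda]$ at the nodes of $T_i$ all belong to $R$. Therefore $\tau(T_i[\lambda])=T_i[\tau\circ\lambda]$, and $H$ generates the frame by $\tau\circ\lambda$. ∎

**Definition 8 (algorithm MG, for given $k$ and $\lhd$).** On input $e_1,\ldots,e_t$, let $D$ be the set of examples and $d$ their largest valency. Put $K=\max(k,h(d))$.

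A *candidate* is a grammar $H\in\mathcal G(K,d)$ with $D\subseteq L(H)$ that is $k$-valued or $\lhd$-minimal for $D$.

Output a candidate for which $L(H)$ contains the fewest frames with at most $t$ ports. Break ties by a fixed effective enumeration of grammars. If there is no candidate, give no output.

Comparing finite parts of the languages is a standard device, used by Kanazawa [13] for learning from strings. It avoids deciding language inclusion.

**Theorem 3.** Let $\mathcal F$ be any decidable family of proof frames, $\lhd$ any economy relation, and $k\ge0$. The algorithm MG is computable. It learns, from the frames in $\mathcal F$, the class of all grammars that are $\lhd$-minimal or $k$-valued.

*Proof.* **Computability.** Let $H\in\mathcal G(K,d)$. Suppose that some $H'$ satisfies $D\subseteq L(H')$ and $v(H')\lhd v(H)$. By (E2), $H'$ is $nK$-valued. By Proposition 11, it can be replaced by a member of $\mathcal G(nK,d)$ with the same two properties. So $\lhd$-minimality for $D$ is decided by a finite search. The counts in Definition 8 are computable because $L(H)$ is decidable, uniformly in $H$.

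**The outputs belong to the class.** A grammar $H$ that is $\lhd$-minimal for a subset of $L(H)$ is $\lhd$-minimal for $L(H)$.

**Convergence.** Let $G$ be in the class, and take an enumeration of $L=L(G)$. From some point on, $d$ is the largest valency in $L$, so $d$ and $K$ are constant.

By Proposition 10, $G$ is $K$-valued. Proposition 11 gives $G^*\in\mathcal G(K,d)$ with $L(G^*)=L$ and $v(G^*)=v(G)$. Thus $G^*$ is also $k$-valued or $\lhd$-minimal for $L$.

The set $\mathcal G(nK,d)$ is finite. From some later point on, each of its members generates $D$ if and only if it generates all of $L$. By the first part of the proof, a member of $\mathcal G(K,d)$ is then $\lhd$-minimal for $D$ if and only if it is $\lhd$-minimal for $L$.

So the set of candidates becomes constant. It contains $G^*$, and each candidate $H$ has $L\subseteq L(H)$.

For all sufficiently large $t$, every candidate with $L(H)\ne L$ has a frame in $L(H)\setminus L$ with at most $t$ ports. The candidates with the smallest count are then exactly those with language $L$. From then on, MG outputs the first of them. ∎

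When $\mathcal F$ contains all proof frames, this covers the theorem of [4] and its $k$-valued extension. Taking $\mathcal F=\mathrm{FA}$, $k=0$, product-free categories and the strict componentwise order gives the following.

**Corollary (Kanazawa's conjecture).** The class of minimal basic categorial grammars is learnable from functor-argument structures.

### 7.3 How ambiguous can a minimal grammar be?

The bound $h(d)$ is doubly exponential in the number of words. This cannot be avoided.

**Proposition 12.** Let $\mathcal F=\mathrm{FA}$, $q\ge2$ and $n\ge3$. There is a minimal product-free grammar $G$ over $n$ words, whose structures have valency at most $2q+1$, such that every $H$ with $L(H)=L(G)$ has
$$\max v(H)\ge2^{q^{n-2}}.$$

*Proof.* For $\vec X=(X_1,\ldots,X_q)$, write $C/\vec X$ for $(\cdots(C/X_q)\cdots)/X_1$. Put
$$\mathcal X_0=\{s,\ s/s\},\qquad\mathcal X_i=\{s/\vec X:\vec X\in\mathcal X_{i-1}^{\,q}\}.$$
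Then $|\mathcal X_i|=2^{q^i}$. The grammar $G$ consists of $e:s$, $a:s/s$, and
$$b_i:(s/\vec X)/\vec X\qquad(1\le i\le n-2,\ \ \vec X\in\mathcal X_{i-1}^{\,q}).$$
No word takes more than $2q$ arguments, which gives the bound on valency.

Write $F(F_1,\ldots,F_q)$ for the structure applying $F$ successively to $F_1,\ldots,F_q$ on its right. For $X\in\mathcal X_i$, define a structure $F^i_X$ by
$$F^0_s=e,\qquad F^0_{s/s}=a,\qquad F^i_{s/\vec X}=b_i(F^{i-1}_{\vec X}),$$
where $F^{i-1}_{\vec X}$ is the list $F^{i-1}_{X_1},\ldots,F^{i-1}_{X_q}$.

By induction, $X$ is the only category of $F^i_X$ in any grammar that agrees with $G$ on $e,a,b_1,\ldots,b_i$. Hence the structure
$$Q_i(\vec X,\vec Y)=b_i(F^{i-1}_{\vec X})(F^{i-1}_{\vec Y})$$
belongs to $L(G)$ exactly when $\vec X=\vec Y$.

To prove minimality, suppose that $L(G)\subseteq L(H)$ and $v(H)\le v(G)$. The structures $e$ and $a(e)$ force the single categories of $e$ and $a$ in $H$ to be $s$ and $s/s$.

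Suppose that $H$ agrees with $G$ on the words before $b_i$. Then each $Q_i(\vec X,\vec X)$ forces the assignment $b_i:(s/\vec X)/\vec X$. These assignments use up all the categories allowed to $b_i$. By induction $H=G$, so $G$ is minimal.

Now let $H$ be any grammar with $L(H)=L(G)$, and choose a derivation of each $Q_i(\vec X,\vec X)$. If the derivations for $\vec X$ and $\vec Y$ use the same category for $b_i$, we can combine the first $q$ arguments of one with the last $q$ arguments of the other. This derives $Q_i(\vec X,\vec Y)$, so $\vec X=\vec Y$. Thus $b_i$ has at least $2^{q^i}$ categories in $H$. Take $i=n-2$. ∎

For $n\ge3$ and $d\ge5$, Propositions 10 and 12 show that the largest number of categories of a word, in a minimal grammar whose FA structures have valency at most $d$, is $2^{d^{\Theta(n)}}$.

By contrast, Proposition 9 with $I=\emptyset$ shows that least-valued and least-cardinality grammars have at most $nB(d,0)$ categories per word. For fixed $q$ and large $n$, the languages of Proposition 12 therefore belong to neither of these previously learnable classes.

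## 8 Conclusion and possible extensions

A bound on lexical ambiguity need not be given to a learner of Lambek grammars. When all proof frames are available, it is enough that the categories of a word have different shapes, and learning then takes polynomial time and linearly many well-chosen examples. When only a decidable family of frames is available, it is enough that the grammar be minimal.

Both results have limits. The algorithm SG stores and sorts its examples, so we do not claim that it is incremental, as RG is. It cannot express an ambiguity between two categories of the same shape, such as a difference in agreement features, unless the frames reflect that difference as in Proposition 5. Theorem 2 rules out allowing such ambiguities freely. A condition in the spirit of the discrete grammars of [3] might admit some of them.

The algorithm MG establishes learnability but is not practical. For $k\ge2$, Theorem 2 shows that large samples are unavoidable whenever $\mathcal F$ contains the FA structures. We do not know whether the minimal grammars alone have characteristic samples of polynomial cardinality when only FA structures are observed.
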